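# Metric-induced inhomogeneity of pairwise interaction point processes on a Riemannian manifold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A point process with constant activity and a repulsion that depends only on geodesic distance need not have constant intensity. For compact connected manifolds without boundary, we show that all Strauss processes with three interaction radii have constant intensity if and only if the isometry group is transitive. On surfaces the ordinary Strauss process suffices. At low activity and short range, the largest attainable relative inhomogeneity is of polynomial order in the range if the manifold is not locally homogeneous, and at most exponentially small if it is. On surfaces other than the sphere, projective plane and torus, no substitute metric inducing the same topology gives all multi-step Strauss processes constant intensity.

*Some key words*: Cluster expansion; Homogeneous manifold; Intensity function; Strauss process.

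## 1. INTRODUCTION

Variation in the intensity of a point pattern is usually attributed to a spatial trend. In Euclidean space there is a good reason for this: a model with no trend, whose events interact only through their distances, is invariant under translation. A cell membrane or a landscape typically has no such symmetry, and interaction alone can then make some locations more likely than others.

Ward et al. (2023) met this effect when studying kernel intensity estimation on Riemannian manifolds. Their globally corrected estimator is exactly unbiased for homogeneous processes. They observed, however, that a Strauss process with constant parameters need not be homogeneous, and they called it pseudo-homogeneous. We ask on which manifolds this distinction disappears, and how large it is when it does not.

The answer depends on the global symmetry of the manifold. In any dimension, two points have equal intensity under every Strauss process with three interaction radii only if an isometry carries one to the other. This remains true if only arbitrarily short ranges are allowed. With a single radius, we determine the surfaces on which the intensity is always constant. We also show that the size of the effect at low activity characterizes local homogeneity, and that there is a topological obstruction to removing it by changing the distance.

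These questions seem not to have been studied. Markov point processes on manifolds were discussed by Jensen & Nielsen (2001), and curvature corrections to the equation of state of hard discs are familiar in physics (Modes & Kamien, 2007; Lishchuk, 2009; Sausset et al., 2009). The first correction to the intensity involves the volume of a geodesic ball, whose dependence on the centre was studied by Kowalski & Vanhecke (1982) and Mémoli & Needham (2022). Small balls cannot settle our question, since on a hyperbolic surface they all look alike. For surfaces, a spectral analogue of our classification is due to Wang et al. (2025).

Nearest in method is the reconstruction theorem of Gromov (1999), by which a metric measure space is determined by the laws of its random distance matrices. Lovász & Szegedy (2015) gave a rooted analogue for graphons. Both results need to know which distance belongs to which pair of points, whereas a Strauss process records only total numbers of close pairs. Boutin & Kemper (2004) recovered generic finite Euclidean configurations from all their unlabelled distances. Whether the laws of a single pair count determine a graphon was asked by Sós; see Cooley et al. (2022). The main step here is to show that, on a manifold, three pair counts restore both the labels and the position of the root.

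## 2. PRELIMINARIES

Throughout, $(\mathcal M,g)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with geodesic distance $d_g$, scalar curvature $S$ and volume measure $dx$. Two points are *equivalent* if an isometry maps one to the other. The manifold is *homogeneous* if all points are equivalent, and *locally homogeneous* if its universal cover is homogeneous. A point process is homogeneous if its intensity is constant.

We consider processes whose density at $\{x_1,\dots,x_n\}$, with respect to the unit-rate Poisson process, is proportional to
$$\beta^n\prod_{i<j}\psi\{d_g(x_i,x_j)\}.\tag{1}$$
Here $\beta>0$ is the activity and $\psi:[0,\infty)\to[0,1]$ is nondecreasing. The range is at most $R$ if $\psi=1$ on $(R,\infty)$. By the Slivnyak–Mecke formula (Møller & Waagepetersen, 2004), the intensity is
$$\rho(x)=\frac1\Xi\sum_{n\ge1}\frac{\beta^n}{(n-1)!}\int_{\mathcal M^{n-1}}\prod_{i<j}\psi\{d_g(x_i,x_j)\}\,dx_2\cdots dx_n\qquad(x_1=x),\tag{2}$$
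where the normalizing constant satisfies $1\le\Xi\le\exp\{\beta\operatorname{Vol}(\mathcal M)\}$. We have $\rho\le\beta$, and $\rho$ is continuous because geodesic spheres have zero volume. Equivalent points have equal intensity.

The *$L$-step Strauss process* with radii $r_1<\dots<r_L$ has $\psi(t)=\prod_{l:\,t\le r_l}\gamma_l$, where $\gamma_l\in(0,1)$. The case $L=1$ is the Strauss process of Ward et al. (2023). Let $Q_n(x,s)$ be the volume of the set of $(x_2,\dots,x_n)$ for which exactly $s_l$ pairs among $x,x_2,\dots,x_n$ are within distance $r_l$, for each $l$. The integral in (2) is then
$$\sum_sQ_n(x,s)\,\gamma_1^{s_1}\cdots\gamma_L^{s_L}.\tag{3}$$

We also use the Mayer expansion. Put $f_{ij}=\psi\{d_g(x_i,x_j)\}-1$, and let $U_n$ be the sum of $\prod_{ij\in G}f_{ij}$ over connected graphs $G$ on $\{1,\dots,n\}$. Write $b_n(x)=\int U_n\,dx_2\cdots dx_n$, with $x_1=x$. Whenever all $f_{ij}\in[-1,0]$, $|U_n|$ is at most the sum of $\prod|f_{ij}|$ over spanning trees (Penrose, 1967). Hence $|b_n|\le n^{n-2}V^{n-1}$, where $V$ is the largest volume of a ball of radius $R$. Expanding $\prod(1+f_{ij})$ in (2) and separating the component containing vertex 1 gives
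$$\rho(x)=\sum_{n\ge1}\frac{\beta^n\,b_n(x)}{(n-1)!}\qquad(e\beta V<1).\tag{4}$$

The function $\Xi\{\rho(x)-\rho(x')\}$ is entire in $\beta$. If any integral in (2), or any $b_n$, differs between $x$ and $x'$, then $\rho(x)=\rho(x')$ for only finitely many $\beta$ in each bounded interval. Proofs of the propositions are in the Supplementary Material, which follows the references.

## 3. MANIFOLDS ON WHICH THE INTENSITY IS CONSTANT

The main result places no upper limit on the activity.

**PROPOSITION 1.** *Let $x$ and $x'$ be inequivalent points of $\mathcal M$. For every sufficiently small $R$ there is $r_0\in(0,R/2)$ such that, for every $r<r_0$, the three-step Strauss process with radii $r,2r,R$ satisfies*
$$\rho(x)\ne\rho(x')$$
*for Lebesgue-almost every $(\beta,\gamma_1,\gamma_2,\gamma_3)$. In particular, all three-step Strauss processes on $\mathcal M$ are homogeneous if and only if $\mathcal M$ is homogeneous.*

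The two small radii supply the missing labels. If the pair counts at $r$ and $2r$ agree, the points fall into tight, separated groups. For rapidly decreasing group sizes, the common count determines the sizes, and the count at $R$ then determines which groups are neighbours. The groups thus act as the labelled vertices of a random geometric graph, from which the manifold can be recovered.

The radii in Proposition 1 depend on the manifold and on the two points. There is also a fixed two-parameter family that works in all cases.

**PROPOSITION 2.** *Fix $R>0$ and a transcendental number $\theta\in(0,1)$, and let*
$$\psi(t)=\exp\Big\{-\alpha\sum_{j\ge0}\theta^j\,1(t\le2^{-j}R)\Big\}.$$
*For every $\mathcal M$ and every pair of inequivalent points $x,x'$, we have $\rho(x)\ne\rho(x')$ for almost every $(\alpha,\beta)\in(0,\infty)^2$.*

The sum differs from the Strauss potential $1(t\le R)$ by at most $\theta/(1-\theta)$. Thus, if a Strauss process is homogeneous on a manifold that is not, an arbitrarily small perturbation of the model destroys its homogeneity.

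## 4. THE STRAUSS PROCESS ON A SURFACE

In the dimension most relevant to applications, one radius is enough. The round sphere, the round projective plane and the flat tori are homogeneous, so every process (1) on them is homogeneous.

**PROPOSITION 3.** *Let $d=2$, and suppose that $\mathcal M$ is not a round sphere, a round projective plane or a flat torus. For every sufficiently small $R$ and every $\gamma\in[0,1)$, the Strauss process with radius $R$ and interaction parameter $\gamma$ is homogeneous for only finitely many $\beta$ in each bounded interval.*

The value $\gamma=0$ gives the hard-core process. On a hyperbolic surface or a flat Klein bottle, the inhomogeneity comes from chains of events that wind around the surface. It first appears in (4) at an order $n$ comparable to $1/R$.

## 5. MAGNITUDE OF THE INHOMOGENEITY

Let $\omega_d$ be the volume of the Euclidean unit ball, and write $z=\beta\omega_dR^d$. Define
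$$\Delta(R)=\sup\frac{\max\rho-\min\rho}{\beta},$$
where the supremum is over all processes (1) with range at most $R$ and $z\le1/3$.

**PROPOSITION 4.** *There are positive constants $c,C,p$, depending only on $\mathcal M$, such that the following hold for all sufficiently small $R$.*

(i) *If $\mathcal M$ is homogeneous, then $\Delta(R)=0$.*

(ii) *If $\mathcal M$ is locally homogeneous but not homogeneous, then $0<\Delta(R)\le e^{-c/R}$.*

(iii) *If $\mathcal M$ is not locally homogeneous, then $R^p\le\Delta(R)\le CR^2$.*

*For the Strauss process with radius $R$, uniformly in $x$, $x'$, $\gamma$ and $z\le1/3$,*
$$\frac{\rho(x)-\rho(x')}{\beta}=\frac{(1-\gamma)zR^2}{6(d+2)}\{S(x)-S(x')\}+O(zR^4+z^2R^2).\tag{5}$$

No intermediate rate of decay, such as $\exp(-R^{-1/2})$, is therefore possible. By (5), at low activity and short range the events favour regions of high scalar curvature, and $\Delta(R)$ has exact order $R^2$ when $S$ is not constant. The lower bound in (iii) goes further: every failure of local homogeneity is visible at some polynomial order, even when $S$ is constant.

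## 6. OTHER CHOICES OF DISTANCE

One might try to restore homogeneity by measuring distance differently, for instance after mapping the manifold to a sphere, as Ward et al. (2021) do for summary statistics. Call a metric $\delta$ on $\mathcal M$ *homogenizing* if it induces the topology of $\mathcal M$ and, for some $R>0$, every multi-step Strauss process with radii below $R$, defined with $\delta$ in place of $d_g$, has almost everywhere constant intensity. No smoothness is required of $\delta$.

**PROPOSITION 5.** *If $\mathcal M$ has a homogenizing metric, then it is homeomorphic to a homogeneous Riemannian manifold. If it is diffeomorphic to a homogeneous Riemannian manifold, then it has a homogenizing metric. In particular, a surface has such a metric if and only if it is topologically a sphere, a projective plane or a torus.*

## 7. DISCUSSION AND OPEN PROBLEMS

On a manifold that is not homogeneous, constant activity and constant intensity are different hypotheses. Evidence against the second is therefore not by itself evidence of a trend. Proposition 4 bounds the discrepancy at low activity and short range, but we have no comparable bound at high activity.

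We have not determined whether one or two radii suffice in Proposition 1 when $d\ge3$. By (5), one radius detects any manifold with nonconstant scalar curvature. Nor have we excluded exceptional parameter values at which a particular process is homogeneous although the manifold is not.

## REFERENCES

BOUTIN, M. & KEMPER, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* **32**, 709–735.

COOLEY, O., KANG, M. & PIKHURKO, O. (2022). On a question of Vera T. Sós about size forcing of graphons. arXiv:2103.09114.

GRAY, A. (1974). The volume of a small geodesic ball of a Riemannian manifold. *Michigan Math. J.* **20**, 329–344.

GROMOV, M. (1999). *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser.

JENSEN, E. B. V. & NIELSEN, L. S. (2001). A review on inhomogeneous Markov point processes. *IMS Lecture Notes–Monograph Series* **37**, 297–318.

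KOWALSKI, O. & VANHECKE, L. (1982). Ball-homogeneous and disk-homogeneous Riemannian manifolds. *Math. Z.* **180**, 429–444.

LISHCHUK, S. V. (2009). Saddle-splay modulus of a particle-laden fluid interface. *Europhys. Lett.* **85**, 56001.

LOVÁSZ, L. & SZEGEDY, B. (2015). The automorphism group of a graphon. *J. Algebra* **421**, 136–166.

MÉMOLI, F. & NEEDHAM, T. (2022). Distance distributions and inverse problems for metric measure spaces. *Stud. Appl. Math.* **149**, 943–1001.

MODES, C. D. & KAMIEN, R. D. (2007). Hard disks on the hyperbolic plane. *Phys. Rev. Lett.* **99**, 235701.

MØLLER, J. & WAAGEPETERSEN, R. P. (2004). *Statistical Inference and Simulation for Spatial Point Processes*. CRC Press.

MONTGOMERY, D. & ZIPPIN, L. (1955). *Topological Transformation Groups*. Interscience.

MOSER, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120**, 286–294.

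MYERS, S. B. & STEENROD, N. E. (1939). The group of isometries of a Riemannian manifold. *Ann. Math.* **40**, 400–416.

PENROSE, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*, T. A. Bak, ed. Benjamin, pp. 101–109.

SAUSSET, F., TARJUS, G. & VIOT, P. (2009). Thermodynamics and structure of simple liquids in the hyperbolic plane. arXiv:0903.0745.

SINGER, I. M. (1960). Infinitesimally homogeneous spaces. *Comm. Pure Appl. Math.* **13**, 685–697.

TENENBAUM, J. B., DE SILVA, V. & LANGFORD, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* **290**, 2319–2323.

WANG, F., WYMAN, E. L. & XI, Y. (2025). Surfaces in which every point sounds the same. *Proc. Amer. Math. Soc.* **153**.

WARD, S., BATTEY, H. S. & COHEN, E. A. K. (2023). Nonparametric estimation of the intensity function of a spatial point process on a Riemannian manifold. *Biometrika* **110**, 1009–1021.

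WARD, S., COHEN, E. A. K. & ADAMS, N. (2021). Testing for complete spatial randomness on three dimensional bounded convex shapes. *Spat. Stat.* **41**.

---

# Supplementary Material

## S. PROOFS

### S.1. Preliminary lemmata

We repeatedly use the fact that normal coordinates on a ball of small radius $t$ distort distances and volumes by factors $1+O(t^2)$, uniformly in the centre. Constants may change from line to line.

Call positive integers $m_1,\dots,m_k$ *separated* if $m_i>2a_i^2$ for all $i$, where $a_i=m_{i+1}+\dots+m_k$. Such integers exist for every $k$, are distinct, and remain separated when $m_1$ is increased.

**LEMMA S1.** *Let $m_1,\dots,m_k$ be separated.*

(a) *Any list of positive integers with the same sum and the same sum of squares is a rearrangement of $m_1,\dots,m_k$.*

(b) *Distinct graphs $G$ on $\{1,\dots,k\}$ have distinct sums $\sum_{ij\in G}m_im_j$.*

*Proof.* Part (a) is clear for $k=1$. For $k\ge2$, let $p_1$ be the largest member of the list $(p_j)$, and put $n=m_1+a_1$. Then
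$$p_1n\ge\sum p_j^2\ge m_1^2>(m_1-a_1)n,$$
so $n-p_1<2a_1$. If $p_1<m_1$, then $\sum p_j^2<(m_1-1)^2+4a_1^2<m_1^2$. If $p_1>m_1$, then $\sum p_j^2>m_1^2+a_1^2\ge\sum m_j^2$. Both are impossible, so $p_1=m_1$ and induction applies.

For (b), order the pairs $i<j$ lexicographically. The products belonging to the pairs after $(i,j)$ sum to at most $m_ia_j+a_i^2/2<m_i(a_j+1)\le m_im_j$. The first pair at which two graphs differ therefore decides which sum is larger. □

In the next two lemmata, $\delta$ is any metric inducing the topology of $\mathcal M$, and $Q_n$ is defined using $\delta$. Given $k\ge2$ and thresholds $0<R_1<\dots<R_L$, the *pattern* of $y=(y_1,\dots,y_k)$ is the list of graphs $H=(H_1,\dots,H_L)$, where $ij\in H_l$ when $\delta(y_i,y_j)\le R_l$. Let $T_i(x,H)$ be the volume in $\mathcal M^{k-1}$ of the tuples with $y_i=x$ and pattern $H$.

For $r>0$, call a tuple *borderline* if some $\delta(y_i,y_j)$, $i\ne j$, is at most $4r$ or within $2r$ of a threshold. Let $D(x,r)$ be the volume of the borderline tuples with $y_1=x$. Finally, let $v_m(u)$ be the volume of the set of $(u_2,\dots,u_m)$ for which $\{u,u_2,\dots,u_m\}$ has diameter at most $r$, with $v_1=1$.

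**LEMMA S2.** *Let $m_1,\dots,m_k$ be separated, with sum $n$, and let $2r<R_1$. Suppose that there are $c_j>0$ and $\epsilon\in[0,1]$ with $|v_{m_j}(u)/c_j-1|\le\epsilon$ for every $j$, both at $u=x$ and for almost every $u$. Given $H$, put*
$$s_0=\sum_j\binom{m_j}2,\qquad s=\Big(s_0,\ s_0,\ s_0+\sum_{ij\in H_1}m_im_j,\ \dots,\ s_0+\sum_{ij\in H_L}m_im_j\Big).$$
*Then, for the radii $r,2r,R_1,\dots,R_L$,*
$$\bigg|\frac{\prod_jm_j!}{(n-1)!\prod_jc_j}\,Q_n(x,s)-\sum_{i=1}^km_iT_i(x,H)\bigg|\le C\{\epsilon+D(x,r)\},$$
*where $C$ depends only on $n$ and $\operatorname{Vol}(\mathcal M)$.*

*Proof.* A configuration counted by $Q_n(x,s)$ has no distance in $(r,2r]$. By the triangle inequality, being within distance $r$ is then an equivalence relation on its indices. The class sizes sum to $n$, and the classes contain $s_0$ pairs in total. By Lemma S1(a), the sizes are $m_1,\dots,m_k$.

There are $m_i(n-1)!/\prod_jm_j!$ partitions of $\{1,\dots,n\}$ into blocks of these sizes in which index 1 lies in the block of size $m_i$. Fix one. Let $y_j$ be the point of lowest index in the block of size $m_j$, so that $y_i=x$. Given $y$, the choices of the other points for which every block has diameter at most $r$ have volume $\prod_jv_{m_j}(y_j)$.

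For any such choice, each distance between blocks $j$ and $j'$ is within $2r$ of $\delta(y_j,y_{j'})$. If $y$ is not borderline, each such distance exceeds $2r$ and lies on the same side of every threshold as $\delta(y_j,y_{j'})$. The blocks are then the equivalence classes. By Lemma S1(b), the pair counts equal $s$ exactly when $y$ has pattern $H$.

The borderline tuples contribute at most $2^kD(x,r)\prod_jc_j$. Hence the contribution of this partition to $Q_n(x,s)/\prod_jc_j$ is $T_i(x,H)+O\{\epsilon+D(x,r)\}$. Summing over partitions proves the lemma. □

Take $\delta=d_g$. Normal coordinates give $v_m(u)=\kappa_mr^{d(m-1)}\{1+O(r^2)\}$ uniformly in $u$, with $\kappa_m>0$. Also $D(x,r)\le Cr$ uniformly in $x$ and in the thresholds. Indeed, a geodesic shell lies in the exponential image of a Euclidean shell of the same width, and the Jacobian is bounded on vectors no longer than the diameter of $\mathcal M$.

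For two points $x,x'$, write $q_n=\max_s|Q_n(x,s)-Q_n(x',s)|$. Apply Lemma S2 at both points, first with $(m_1,m_2,\dots,m_k)$ and then with $(m_1+1,m_2,\dots,m_k)$. Subtraction eliminates $T_2,\dots,T_k$ and gives
$$|T_1(x,H)-T_1(x',H)|\le C\{r+r^{-dn}(q_n+q_{n+1})\}\tag{S1}$$
for $r<\min(R_1/2,c)$. Here $q_n$ and $q_{n+1}$ refer to the radii $r,2r,R_1,\dots,R_L$, and $n,c,C$ depend only on $k$, $L$ and $\mathcal M$.

The next lemma is a finite form of Gromov's reconstruction argument.

**LEMMA S3.** (a) *Fix thresholds, and suppose that $T_1(x,H)=T_1(x',H)$ for all $k$ and $H$. Then for every $\epsilon>0$ there are $\epsilon$-dense tuples $y,y'$ with the same pattern and with $y_1=x$, $y'_1=x'$.*

(b) *Suppose that for every $\epsilon>0$ there are $\epsilon$-dense tuples $y,y'$ with $y_1=x$, $y'_1=x'$ and $|\delta(y_i,y_j)-\delta(y'_i,y'_j)|\le\epsilon$ for all $i,j$. Then a $\delta$-preserving bijection of $\mathcal M$ maps $x$ to $x'$.*

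*Proof.* For (a), append $k-1$ independent uniform points to $x$ and to $x'$. The two random patterns have the same law. For large $k$, each tuple is $\epsilon$-dense with probability greater than $1/2$. The two sets of patterns arising from $\epsilon$-dense tuples must therefore intersect.

For (b), send each point $u$ to $y'_i$, where $i$ is the least index minimizing $\delta(u,y_i)$. This map sends $x$ to $x'$ and changes distances by at most $3\epsilon$. Along a subsequence of $\epsilon\to0$, the maps converge on a countable dense set containing $x$. The limit preserves $\delta$ and extends to $\mathcal M$. A distance-preserving map of a compact metric space into itself is onto. □

**LEMMA S4.** *For small $R$, all processes (1) with range at most $R$, and all $n$, $x$, $x'$,*
$$\frac{\beta^{n-1}|b_n(x)|}{(n-1)!}\le(2.9z)^{n-1},\qquad\frac{\beta^{n-1}|b_n(x)-b_n(x')|}{(n-1)!}\le Cn^4R^2(2.9z)^{n-1},$$
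*where $C$ depends only on $\mathcal M$.*

*Proof.* The first bound follows from $|b_n|\le n^{n-2}V^{n-1}$, $n^{n-2}/(n-1)!\le e^{n-1}$ and $V\sim\omega_dR^d$. It implies the second when $n>R^{-1/2}$.

For $n\le R^{-1/2}$, we compare $b_n(x)$ with its Euclidean counterpart. Only points within $nR$ of $x$ contribute. Their normal coordinates $u_i$ distort distances and volumes by factors in $[1-\epsilon,1+\epsilon]$, where $\epsilon=Cn^2R^2$ and $n\epsilon=O(R^{1/2})$.

By monotonicity, $1-\psi(t)=\operatorname{pr}(\tau>t)$ for almost every $t$, for some random variable $\tau\in[0,R]$. Since $U_n$ is affine in each $f_{ij}$, we may condition on independent copies $\tau_{ij}$ and take $-f_{ij}$ to be the indicator that the distance is below $\tau_{ij}$. The Riemannian and Euclidean values of $U_n$ then agree unless some $|u_i-u_j|$ is within $2\epsilon R$ of $\tau_{ij}$. Both are bounded in modulus by the number of spanning trees whose edges have Euclidean length at most $R'=R/(1-\epsilon)$.

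For a fixed tree, these configurations have Lebesgue measure $(\omega_dR'^d)^{n-1}\le C(\omega_dR^d)^{n-1}$. Under the normalized measure, $u_i-u_j$ is a sum of independent uniform vectors in the ball of radius $R'$, so its density is at most $(\omega_dR'^d)^{-1}$. The two values of $U_n$ therefore disagree on a fraction at most $Cn^2\epsilon$ of the configurations. The volume distortion adds a relative error $Cn\epsilon$.

Summing over the $n^{n-2}$ trees shows that $b_n(x)$ is within $Cn^{n+2}R^2(\omega_dR^d)^{n-1}$ of a number that does not depend on $x$. □

### S.2. Proof of Proposition 1

Use a single threshold $R$, and suppose that $T_1(x,H)=T_1(x',H)$ for all $k$ and $H$. Lemma S3(a) gives $\epsilon$-dense tuples $y,y'$ with the same graph. As in Tenenbaum et al. (2000), its graph distance $h_{ij}$ approximates geodesic distance.

To see this, cut a minimizing geodesic from $y_i$ to $y_j$ into pieces of length at most $R-2\epsilon$, and move each cut point to a member of $y$ within distance $\epsilon$. For sufficiently small $\epsilon$, this yields
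$$d_g(y_i,y_j)\le Rh_{ij}\le R+\frac{R\,d_g(y_i,y_j)}{R-2\epsilon}\le d_g(y_i,y_j)+2R.$$
The same bounds hold for $y'$, so corresponding distances differ by at most $2R$.

If the supposition held for arbitrarily small $R$, Lemma S3(b) would give a distance-preserving bijection taking $x$ to $x'$. Such a map is a Riemannian isometry (Myers & Steenrod, 1939), contrary to hypothesis.

Thus for every sufficiently small $R$ there is a pattern with $T_1(x,H)\ne T_1(x',H)$. By (S1), $q_n+q_{n+1}>0$ for all sufficiently small $r$. One of the polynomials (3) therefore differs between $x$ and $x'$, and so do its values outside a null set of $(\gamma_1,\gamma_2,\gamma_3)$. The last paragraph of Section 2 and Fubini's theorem give the first assertion. The second follows because $\rho$ is continuous and invariant under isometries. □

### S.3. Proof of Proposition 2

For distinct points $x_1,\dots,x_n$, the product in (2) is $e^{-\alpha E}$. Here $E$ is a polynomial in $\theta$ whose $j$th coefficient is the pair count at radius $2^{-j}R$. As $\theta$ is transcendental, $E$ determines all these counts.

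By Section S.2, there are an integer $n$ and three radii of the form $2^{-j}R$ for which $Q_n(x,\cdot)\ne Q_n(x',\cdot)$. With $x_2,\dots,x_n$ independent and uniform, $E$ therefore has different laws for $x_1=x$ and $x_1=x'$. Since $E$ is bounded, the two Laplace transforms are distinct entire functions of $\alpha$. For all but countably many $\alpha$, the corresponding integrals in (2) differ, and the last paragraph of Section 2 applies. □

### S.4. Proof of Proposition 3

It suffices to find a nonconstant $b_n$. The expansion for the volume of a small ball (Gray, 1974) gives, in any dimension,
$$b_2(x)=-(1-\gamma)\omega_dR^d\Big\{1-\frac{S(x)R^2}{6(d+2)}+O(R^4)\Big\}.\tag{S2}$$
This settles the case of nonconstant curvature. There remain the hyperbolic surfaces and the flat Klein bottles. Each has a regular Riemannian covering by a homogeneous surface $\hat{\mathcal M}$, respectively a hyperbolic plane and a flat torus.

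Let $\ell(u)$ be the least distance between two distinct lifts of $u$. This function is positive and continuous, and it is not constant. In the hyperbolic case, its minimum is attained only on closed geodesics, of which there are countably many. A flat Klein bottle is the quotient of the plane by $(u_1,u_2)\mapsto(u_1+a,-u_2)$ and $(u_1,u_2)\mapsto(u_1,u_2+b)$. For its orientable double cover,
$$\ell(u)^2=a^2+\min_{j\in\mathbb Z}(2u_2-jb)^2.$$

Let $\ell$ attain its minimum $\ell_0$ at $x$ and its maximum $\ell_1$ at $x'$. For $R<\min(\ell_0/2,\ \ell_1-\ell_0)$, there is $n\ge3$ with
$$(n-1)R\le\ell_0<nR<\ell_1.$$
We have $b_n(u)=\sum_G(\gamma-1)^{|G|}W_G(u)$. Here $G$ ranges over connected graphs on $\{1,\dots,n\}$, $|G|$ is the number of edges, and $W_G(u)$ is the volume of the configurations with $x_1=u$ in which every edge of $G$ is shorter than $R$.

Since $R<\ell_0/2$, a lift of one end of such an edge determines a unique lift of the other end at distance less than $R$. Call a cycle of $G$ *winding* if successive lifting around it fails to close. By regularity of the covering, this does not depend on the starting vertex or lift.

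Lifting along a spanning tree gives a volume-preserving bijection between the configurations with no winding cycle and the corresponding configurations on $\hat{\mathcal M}$, rooted at a fixed lift of $u$. Their volume is therefore independent of $u$.

A winding cycle has length at least $\ell(x_i)\ge\ell_0$ for each of its vertices $x_i$, so it uses all $n$ vertices. It has no chord in $G$, since a chord would give two shorter cycles, one of them winding. Hence winding occurs only when $G$ is itself an $n$-cycle.

Winding cannot occur with root $x'$, because $nR<\ell_1$. With root $x$ it occurs on a nonempty open set: take $n$ equally spaced points on the projection of a geodesic of length $\ell_0$ joining two lifts of $x$. Thus $b_n(x)-b_n(x')$ is a positive multiple of $(\gamma-1)^n$. □

### S.5. Proof of Proposition 4

Part (i) is immediate. For small $R$ and $z\le1/3$, expansion (4) applies. Summing the second bound of Lemma S4 gives $\Delta(R)\le CR^2$. Summing it over $n\ge3$ and using (S2) gives (5).

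If $\mathcal M$ is locally homogeneous, all balls of some fixed radius $\iota>0$ are isometric by maps that preserve centres. Thus $b_n$ is constant for $nR\le\iota$, and the first bound of Lemma S4 gives the upper bound in (ii). Proposition 1 shows that $\Delta(R)>0$ whenever $\mathcal M$ is not homogeneous.

It remains to prove the lower bound in (iii). If it fails for every $p$, there is a sequence $R\to0$ along which $\Delta(R)=O(R^p)$ for every $p$. Working along this sequence, we show that $\mathcal M$ is locally homogeneous. Fix $x$ and $x'$.

*Step 1: the pair counts nearly agree.* Fix $n$ and the number of radii, all of which are at most $R$. We claim that $q_n\le C\Delta(R)^{1/n}$, uniformly in the radii. By (2) and (3),
$$\frac{\Xi\{\rho(x)-\rho(x')\}}\beta=\sum_{j\ge1}\frac{\beta^{j-1}P_j(\gamma)}{(j-1)!},$$
where the polynomial $P_j$ has coefficients $Q_j(x,s)-Q_j(x',s)$, and $|P_j|\le\operatorname{Vol}(\mathcal M)^{j-1}$ on the unit cube.

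For small $R$, every $\beta\le1$ satisfies $z\le1/3$. On $0<\beta\le\Delta(R)^{1/n}$, both the left side and the sum of the terms with $j>n$ are $O\{\Delta(R)\}$. So, therefore, is the polynomial formed by the first $n$ terms. Rescale this interval to $(0,1]$. Equivalence of norms on polynomials of bounded degree gives $P_n(\gamma)=O\{\Delta(R)^{1/n}\}$ uniformly in $\gamma$. A second application, now in $\gamma$, proves the claim.

*Step 2: small configurations can be copied.* Fix $k$, and let $\zeta$ be a fixed positive power of $R$. Let $y_1=x,y_2,\dots,y_k$ be points, which may depend on $R$, with mutual distances in $[2\zeta,R/2]$. We claim that eventually there are $y'_1=x',y'_2,\dots,y'_k$ with
$$|d_g(y'_i,y'_j)-d_g(y_i,y_j)|\le\zeta\qquad\text{for all }i,j.$$

Use the thresholds $d_g(y_i,y_j)\pm\zeta$, and take $r=\zeta^{dk}$. By (S1) and Step 1, $T_1(x,H)-T_1(x',H)=O(\zeta^{dk})$ for each of the boundedly many patterns.

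The condition that every distance lies in its interval $(d_g(y_i,y_j)-\zeta,\ d_g(y_i,y_j)+\zeta]$ depends only on the pattern. With root $x$, it holds on a set of volume at least $c\zeta^{d(k-1)}$, since each $y_i$ with $i\ge2$ can be moved by up to $\zeta/3$. This exceeds the error, so the condition also holds for some tuple with root $x'$.

*Step 3: the copies are nearly linear.* Fix $N\ge4$. Choose finitely many distinct nonzero vectors $u_a$ in the tangent space at $x$, of length at most $1/4$, such that no nonzero polynomial of degree at most $N$ vanishes at all of them. In particular, they span the tangent space.

Put $\epsilon=R^N$ and $\zeta=\epsilon^3$. Apply Step 2 to the points $x$, $\exp_x(Ru_a)$ and $\exp_x(\epsilon u_a)$, and write their copies as $x'$, $\exp_{x'}(Ru'_a)$ and $\exp_{x'}(\epsilon w_a)$. Then
$$|u'_a|=|u_a|+O(\epsilon^2),\qquad|w_a|=|u_a|+O(\epsilon^2),\qquad|w_a-w_b|=|u_a-u_b|+O(\epsilon^2).$$
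The Gram matrices of $(u_a)$ and $(w_a)$ thus agree up to $O(\epsilon^2)$. Orthonormalizing a basis chosen from the $u_a$, and the corresponding $w_a$, gives a linear isometry $A=A_R$ between the tangent spaces with $w_a=Au_a+O(\epsilon^2)$.

Let $\vartheta$ be the angle between $u'_a$ and $w_a$. Put $\lambda=R|u'_a|$ and $\mu=\epsilon|w_a|$, and let $\nu$ be the distance between the two corresponding copies. The original points lie on one geodesic ray from $x$, so $\nu=\lambda-\mu+O(\zeta)$.

By Gauss's lemma, in polar coordinates near $x'$ the metric dominates the cone metric $d\varrho^2+\tfrac14\varrho^2g_{\mathbb S^{d-1}}$. Consequently
$$\nu^2\ge\lambda^2+\mu^2-2\lambda\mu\cos(\vartheta/2)=(\lambda-\mu)^2+4\lambda\mu\sin^2(\vartheta/4).$$
Since $\lambda\mu\ge cR\epsilon$ and $\nu^2-(\lambda-\mu)^2=O(R\epsilon^3)$, we obtain $\vartheta=O(\epsilon)$. Hence $u'_a=Au_a+O(\epsilon)$.

*Step 4: the curvatures agree.* The function $\sigma_x(u,v)=d_g^2(\exp_xu,\exp_xv)$ is smooth near the origin. Steps 2 and 3 give
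$$\sigma_x(Ru_a,Ru_b)-\sigma_{x'}(RAu_a,RAu_b)=O(R^{N+1})\qquad\text{for all }a,b.$$

Let $F_A$ be the Taylor polynomial of degree $N$ of $\sigma_x(u,v)-\sigma_{x'}(Au,Av)$ at the origin. The Taylor remainder is uniform in $A$, so $F_A(Ru_a,Ru_b)=O(R^{N+1})$. Evaluation at the pairs $(u_a,u_b)$ is injective on polynomials of degree at most $N$. The coefficients of $F_A(R\,\cdot\,,R\,\cdot\,)$ are therefore $O(R^{N+1})$, and those of $F_A$ are $O(R)$. By compactness, $A_R$ has a limit point $A$, and for it $F_A=0$.

In normal coordinates, $g_{ij}(u)=-\tfrac12\,\partial^2\sigma_x/\partial u^i\partial v^j$ evaluated at $v=u$. Thus $A$ matches the Taylor expansions of the metric at $x$ and $x'$ to order $N-2$. It therefore matches the curvature tensors and their covariant derivatives up to order $N-4$.

By the theorem of Singer (1960), a complete simply connected Riemannian manifold is homogeneous if such a linear isometry exists for every pair of points and every finite order. Since $x$, $x'$ and $N$ were arbitrary, the universal cover of $\mathcal M$ is homogeneous. This contradicts the hypothesis of (iii). □

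### S.6. Proof of Proposition 5

Let $\delta$ be homogenizing for radii below $R$. For all but countably many $t$, the set $\{(u,v):\delta(u,v)=t\}$ is null. Choose a countable dense set $\mathcal R\subset(0,R)$ of such $t$.

There is a set $\mathcal M_0$ of full volume on which $\rho$ is constant for every multi-step process with rational $\beta,\gamma_l$ and with radii in $(0,R)$ that are rational or belong to $\mathcal R$. By continuity in $\beta,\gamma_l$ and comparison of coefficients, each corresponding $Q_n(\cdot,s)$ is constant on $\mathcal M_0$. By Fubini's theorem, we may also assume that $\{u:\delta(x,u)=t\}$ is null for all $x\in\mathcal M_0$ and $t\in\mathcal R$.

For small rational $r$, the function $v_m$ is $Q_m\{\cdot,\binom m2\}$ for the single radius $r$. It is therefore a constant on $\mathcal M_0$, positive because $\delta$-balls have positive volume. So Lemma S2 applies with $\epsilon=0$.

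For thresholds in $\mathcal R$ and $x\in\mathcal M_0$, we have $D(x,r)\to0$ as $r\to0$. Hence $\sum_im_iT_i(\cdot,H)$ is constant on $\mathcal M_0$. Replacing $m_1$ by $m_1+1$ shows that $T_1(\cdot,H)$ is constant there too.

Put $\delta_R=\min(\delta,R)$, which is again a metric inducing the topology. If the thresholds cut $[0,R]$ into intervals shorter than $\epsilon$, tuples with the same pattern have corresponding $\delta_R$-distances within $\epsilon$ of each other. By Lemma S3, $\mathcal M_0$ lies in one orbit of the isometry group $K$ of $(\mathcal M,\delta_R)$. Since $K$ is compact and $\mathcal M_0$ is dense, $K$ is transitive.

A compact group acting effectively and transitively on a connected manifold is a Lie group (Montgomery & Zippin, 1955, Ch. 6). Thus $\mathcal M$ is homeomorphic to a coset space of a compact Lie group, which carries an invariant Riemannian metric.

Conversely, let $\Phi$ be a diffeomorphism from $\mathcal M$ to a homogeneous Riemannian manifold $\mathcal N$, scaled to have the same volume. On a compact connected manifold, two smooth positive volume densities with equal total mass differ by a diffeomorphism (Moser, 1965), so $\Phi$ may be taken to preserve volume. The metric $\delta(u,v)=d_{\mathcal N}\{\Phi(u),\Phi(v)\}$ then has a transitive group of volume-preserving isometries, and is homogenizing.

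Finally, Proposition 3 shows that the only homogeneous compact surfaces are round spheres, round projective planes and flat tori. Homeomorphic surfaces are diffeomorphic, which gives the last assertion. □
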